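# Under the ELBO, Continuously Indexed Flows Relax Homeomorphism Exactly to Homotopy Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuously indexed flows (CIFs) were proposed to free normalising flows from the topology of their prior. However, their index must be generated and inferred by further networks, and they are trained through an evidence lower bound (ELBO). We determine which topological constraints remain once this is taken into account. For a Gaussian prior and a smooth bump density as target, we ask when error $\epsilon$ can be reached with Lipschitz constants polylogarithmic in $1/\epsilon$. A CIF can do this in exact likelihood if and only if the support is *connected*, and in ELBO if and only if the support is *contractible*. Outside dimensions 4 and 5, a normalising flow can do it if and only if the support is a *ball*. When these conditions fail, the constants grow at least polynomially, whatever the depth and index dimension. We also show that, outside dimensions 4 and 5, one layer with a scalar Gaussian index and a Gaussian inference network handles every contractible support.

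## 1 Introduction

A *normalising flow* models a target $P^\star$ on $\mathbb R^d$ by the law of $f(Z)$, where $Z$ is Gaussian and $f$ is a bijection. Cornish et al. (2020) proved that if the supports of prior and target are not homeomorphic, then $\operatorname{BiLip} f=\max(\operatorname{Lip}f,\operatorname{Lip}f^{-1})$ diverges as the model approaches the target. As a remedy they introduced *continuously indexed flows*,
$$Z\sim P_Z,\qquad U\sim P_{U|Z}(\cdot\mid Z),\qquad X=F(Z;U),$$
in which each $F(\cdot\,;u)$ is a bijection. They showed that a suitable $P_{U|Z}$ can correct the topology while these bijections stay well conditioned.

That result places no regularity requirement on $P_{U|Z}$, and it concerns only the law of $X$. A CIF is trained by maximising an ELBO, which also involves an inference network. The ill-conditioning might therefore have moved into the networks that generate and infer the index. This leads to our question: *which topological constraints does the index remove if the whole model must be well conditioned?*

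The answer depends on the objective. Theorem 2.1 gives the following classification.

| Model and objective | Polylogarithmic conditioning is possible exactly when the support is |
|---|---|
| Flow, likelihood ($d\ne4,5$) | a ball |
| CIF, ELBO | contractible |
| CIF, exact likelihood | connected |

Thus a well-conditioned CIF can generate a distribution with holes, but its ELBO cannot certify this. Under the ELBO, the support must still be homotopy equivalent to that of the prior.

This is nevertheless a true relaxation. In every dimension $d\ge4$ there are contractible supports on which CIFs are superpolynomially better conditioned than every flow. For $d\ge6$ we obtain this separation with the Gaussian conditionals used in practice and a one-dimensional index.

## 2 Topological Constraints on CIFs

Write $\gamma_n$ for the standard Gaussian on $\mathbb R^n$. We consider CIFs of any depth $L$:
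$$Z_0\sim\gamma_d,\qquad U_\ell=h_\ell(\eta_\ell,Z_{\ell-1}),\qquad Z_\ell=F_\ell(Z_{\ell-1};U_\ell),\qquad X=Z_L.$$
The $\eta_\ell$ are independent standard Gaussians of any dimensions. Each $h_\ell(\cdot,z)$ and $F_\ell(\cdot\,;u)$ is a locally bi-Lipschitz bijection of Euclidean space. The inference network $q(u_{1:L}\mid x)$ is reparameterised as $u_{1:L}=H(\xi,x)$, where the law of $\xi$ does not depend on $x$. All maps are jointly measurable. This covers Gaussian conditionals as well as conditional flows.

Collect the noise into $w=(z_0,\eta_{1:L})\in\mathbb R^n$. The map $w\mapsto(x,u_{1:L})$ is a bijection. Define the *sampler* by $G(w)=x$, and let the *encoder* $E_\xi(x)$ be the noise corresponding to $(x,H(\xi,x))$. Then $G\circ E_\xi$ is the identity. We measure conditioning by
$$\operatorname{Cond}=\max\big(\operatorname{Lip}G,\ \operatorname{median}_\xi\operatorname{Lip}E_\xi\big).$$
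A flow is a CIF with no index, and in that case $\operatorname{Cond}=\operatorname{BiLip}f$.

Let $\mathcal L$ be the ELBO, and let $Q$ be the law of $E_\xi(x)$ for $x\sim P^\star$. The *deficit* $\Delta=\mathbb E_{x\sim P^\star}[\log p^\star(x)-\mathcal L(x)]$ is the KL divergence between the two joint laws of $(X,U_{1:L})$. Hence
$$\Delta=D_{\rm KL}(P^\star\|P_X)+\mathbb E_{x\sim P^\star}D_{\rm KL}\big(q(\cdot\mid x)\,\|\,p_{U|X}(\cdot\mid x)\big)=D_{\rm KL}(Q\|\gamma_n).\tag{1}$$

To isolate the effect of topology, we use targets without sharp edges. A *bump density* has the form
$$p^\star(x)\propto\exp\big(-b(x)^{-\alpha}\big)\,\mathbb I[b(x)>0],$$
where $\alpha>0$, the function $b$ is smooth with $0$ as a regular value, and the support $S=\{b\ge0\}$ is compact. Every compact smooth domain is such a support.

Let $M_{\rm NF}(\epsilon)$ be the infimum of $\operatorname{BiLip}f$ over flows with $D_{\rm KL}(P^\star\|P_X)\le\epsilon$. Let $M_{\rm LL}(\epsilon)$ be the infimum of $\operatorname{Cond}$ over CIFs satisfying the same bound, and $M_{\rm ELBO}(\epsilon)$ its infimum over CIFs with $\Delta\le\epsilon$. We call $M$ *polylogarithmic* if $M(\epsilon)\le\log^C(1/\epsilon)$ for some $C$ and all small $\epsilon$.

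**Theorem 2.1.** *Let $p^\star$ be a bump density with support $S\subset\mathbb R^d$.*

*(a) For $d\neq4,5$, $M_{\rm NF}$ is polylogarithmic if and only if $S$ is diffeomorphic to a ball.*

*(b) $M_{\rm ELBO}$ is polylogarithmic if and only if $S$ is contractible.*

*(c) $M_{\rm LL}$ is polylogarithmic if and only if $S$ is connected.*

*In each case, if the condition fails, then $M(\epsilon)\ge\epsilon^{-c}$ for some $c>0$ and all small $\epsilon$.*

Necessity in (b) follows from a more precise bound. It needs Lipschitz control only on a typical region, which matters because heteroscedastic Gaussian layers are usually not globally Lipschitz.

**Theorem 2.2.** *Let $P^\star$ be supported on a compact smooth domain $S$, with a density that is continuous and positive in the interior. Suppose $S$ is not contractible, and let $k\ge0$ be least such that $\pi_k(S)$ is nontrivial. Consider a CIF and a closed symmetric convex set $K\subseteq\mathbb R^n$ with $\gamma_n(K)\ge1/2$. Suppose that*

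- *$G$ is $L_G$-Lipschitz on $2K$;*
- *with probability at least $1/2$, $E_\xi$ is an $L_E$-Lipschitz map from $S$ into $K$.*

*Then*
$$\Delta\ge c\,L_G^{-(k+1)}L_E^{-k},$$
*where $c>0$ depends only on $P^\star$. In particular, $\Delta\ge c\operatorname{Cond}^{-(2k+1)}$.*

The idea is to encode a sphere that cannot be contracted in $S$, and contract it in noise space by rotating towards an independent Gaussian. The decoded contraction must sweep out a definite area outside $S$. The rotation preserves Gaussian measure, so (1) bounds this area in terms of $\Delta$, with no dependence on $n$. All proofs are in the Supplement.

### 2.1 Practical Implications

Consider a bump density on an annulus. By Theorem 2.1(c), some CIF has true error $\epsilon$ and polylogarithmic conditioning. By Theorem 2.2, every polylogarithmically conditioned encoder for that CIF leaves a deficit of at least $\log^{-C}(1/\epsilon)$. Almost all of this deficit is variational gap. Replacing a Gaussian inference network by a conditional flow does not avoid the bound, and neither does enlarging the index.

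For $d\le3$, every contractible domain is a ball. In these dimensions, flows and ELBO-trained CIFs achieve polylogarithmic conditioning on the same supports. This is consistent with the gains that Cornish et al. observed on planar data, since a given architecture can still benefit from better constants.

## 3 What the Index Can Do

### 3.1 Contractible Supports

A contractible domain need not be a ball, because its boundary may fail to be simply connected. Mazur (1961) gave examples in $\mathbb R^4$. For $d\ge5$, one can remove from the $d$-sphere a regular neighbourhood of an acyclic 2-complex with nontrivial fundamental group (Newman, 1948). Such supports have no holes, yet they obstruct flows.

**Proposition 3.1.** *Suppose a bump density has contractible support $S$, with $d\ge3$ and $\partial S$ not simply connected. Then every flow satisfies*
$$D_{\rm KL}(P^\star\|f\#\gamma_d)\ge(2\operatorname{BiLip}f)^{-C}.$$

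The simplest index removes this obstruction.

**Theorem 3.2.** *Suppose a bump density has contractible support and $d\ne4,5$. For all small $\epsilon$ there is a one-layer CIF with $\Delta\le\epsilon$ and $\operatorname{Cond}\le\log^C(1/\epsilon)$, in which $p(u\mid z)$ and $q(u\mid x)$ are univariate Gaussians. The same polylogarithmic bound holds for the Lipschitz constants of their means and log-variances, and for those of $F$ and $F^{-1}$ jointly in both arguments.*

The construction writes $S$ as a union of two balls whose intersection is a ball. The inference network assigns a wide Gaussian to most of the intersection. It assigns narrow Gaussians, centred near $-1$ and $+1$, to the two remaining parts. Given any value of the index, at least one of these parts has negligible probability. What remains is a ball, which a single bijection can fit.

If the index is drawn from a conditional flow, a much shorter argument is available. It also covers the two exceptional dimensions.

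**Proposition 3.3.** *If a bump density has contractible support and $d\ge4$, then $M_{\rm ELBO}$ is polylogarithmic.*

### 3.2 Connected Supports

When the index need not be inferred accurately, it can move a small Gaussian along a curve that visits the whole support. A single bijection then corrects the density.

**Proposition 3.4.** *Suppose a bump density has connected support. For all small $\epsilon$ there is a CIF with $D_{\rm KL}(P^\star\|P_X)\le\epsilon$ and $\operatorname{Cond}\le\log^C(1/\epsilon)$, in which $U\sim\gamma_1$ is independent of $Z$ and $F(z;u)=f(\sigma z+t(u))$.*

## 4 Comparison with Related Work

### 4.1 Lower Bounds for Pushforwards

The theorem of Cornish et al. (2020) is proved by compactness, so it gives no rate and does not cover a growing latent dimension. For disconnected or multimodal targets, Gaussian isoperimetry gives dimension-free bounds (Tanielian et al., 2020; Salmona et al., 2022), which Tam et al. (2026) extend to Jacobian moments. Necessity in Theorem 2.1(c) is due to this line of work. Verine et al. (2022) bound the error of bi-Lipschitz flows using regions of high or low density.

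These results do not involve an inference network. Proposition 3.4 shows that no polynomial lower bound for the KL error of a general sampler holds on connected supports. The encoder is essential to Theorem 2.2 when $k\ge1$.

### 4.2 Augmented Flows and Autoencoders

Augmentation was proposed as a remedy for topological constraints by Dupont et al. (2019). Huang et al. (2020) and Chen et al. (2020) train augmented flows with an ELBO. Identity (1) reflects their viewpoint, and Proposition 3.3 embeds such a model in a CIF. Lee et al. (2021) use Gaussian padding to obtain well-conditioned coupling flows for strongly log-concave targets, where topology plays no role. Iske and Schönlieb (2026) prove that bi-Lipschitz flows are universal when the constants may grow.

It is known that continuous encoders face topological obstructions (Esmaeili et al., 2023; Kvalheim and Sontag, 2024). To our knowledge, earlier work neither identifies the supports for which auxiliary variables remove the obstruction, nor gives a superpolynomial separation between the ELBO of such a model and all flows.

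### 4.3 Tools

The rotation behind Theorem 2.2 is due to Maurey and Pisier (Pisier, 1986). Lemma B.1 uses the dual-skeleton and averaging argument of Federer and Fleming (1960) and Hardt and Lin (1987). Lemma B.3 is a quantitative form of the construction of Moser (1965).

Ancel and Guilbault (1995) showed that every compact contractible manifold of dimension at least 5 is a union of two balls along a contractible submanifold. Sparks (2018) studies related splittings in dimension 4. Lemma B.7 is a smooth version of the Ancel–Guilbault theorem, which we prove for completeness.

## 5 Conclusion and Future Work

Under the ELBO, a continuous index replaces the requirement that the support be a ball by the requirement that it be contractible. The generator alone needs only connectedness. The difference comes from reparameterised inference, so other inference schemes are a natural place to look for further gains.

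Our exponents depend on the target and are not optimised. Our constructions use general Lipschitz maps, and we do not bound the size of networks approximating them. We leave Theorem 2.1(a) and Theorem 3.2 open in dimensions 4 and 5.

# Supplementary Material

## A Guide to Notation

The constructions depend on a large parameter $\lambda$. An object is *fixed* if it depends only on the target, and $C,c>0$ denote fixed constants.

| Notation | Meaning |
|---|---|
| domain | Compact full-dimensional submanifold of Euclidean space with smooth boundary |
| smooth ball | Domain diffeomorphic to a closed ball |
| $B_r$ | Closed ball of radius $r$ about the origin |
| $r\theta$ | Polar coordinates, with $\theta$ a unit vector |
| $t^\pm$ | $\max(\pm t,0)$ |
| $\Phi$ | Standard Gaussian distribution function |
| $a\lesssim b$ | $a\le\lambda^Cb$ for all large $\lambda$, uniformly in the other variables |
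| $a\approx b$ | $a\lesssim b$ and $b\lesssim a$ |
| almost decreasing | $\rho(t')\lesssim\rho(t)$ whenever $t'\ge t$ |
| tame function | Lipschitz constant $\lesssim1$, jointly in all arguments, including a parameter $u\in[-\lambda,\lambda]$ if present |
| tame bijections | Both $T_u(x)$ and $T_u^{-1}(x)$ are tame |

Each construction has conditioning $\lesssim1$ and error $\lesssim e^{-\lambda}$. Taking $\lambda=2\log(1/\epsilon)$ then gives the stated bounds.

## B Proofs

We use uniqueness of collars, isotopy extension and the disc theorem (Hirsch, 1976, Chapters 4 and 8). We also use two consequences of the h-cobordism theorem (Smale, 1962; Milnor, 1965).

**(H1)** A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a ball.

**(H2)** A compact simply connected smooth h-cobordism of dimension at least 6 between manifolds with boundary, which is a product along those boundaries, is a product.

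### B.1 Holes Force an ELBO Deficit

Let $S$ and $k$ be as in Theorem 2.2. The Whitehead and Hurewicz theorems show that $k$ exists and $k\le d-1$. Fix a smooth map $\sigma:\mathbb S^k\to\operatorname{int}S$ that is not null-homotopic in $S$.

**Lemma B.1.** *There are $r,c>0$ such that $\sigma(\mathbb S^k)+B_{2r}\subset\operatorname{int}S$ and the following holds. For every $y\in B_r$ and every null-homotopy $g$ of $\sigma+y$ in $\mathbb R^d$,*
$$\mathcal H^{k+1}(\operatorname{im}g\setminus S)\ge c,$$
*where $\mathcal H^{k+1}$ is Hausdorff measure.*

*Proof.* Choose $R$ with $S\subset\operatorname{int}B_R$. Triangulate $B_{R+1}$ smoothly with $S$ as a subcomplex, and let $Y$ be the union of $S$ and the $k$-skeleton. Since $\pi_j(S)$ is trivial for $j<k$, the identity of $S$ extends cell by cell to a retraction $Y\to S$.

Let $\Sigma$ be the union of the simplices of the barycentric subdivision that miss $Y$. Their vertices are barycentres of simplices of dimension greater than $k$, so $\dim\Sigma\le d-k-1$. Moreover, $B_{R+1}\setminus\Sigma$ retracts onto $Y$, and hence onto $S$.

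Choose $r<\min(1,\operatorname{dist}(S,\Sigma))$ satisfying the first assertion. Let $\Pi$ be the nearest-point projection onto $B_R$. For $v\in B_r$, the map $\Pi\circ g+v$ contracts $\sigma+y+v$ in $B_{R+1}$. This sphere is homotopic to $\sigma$ in $S$, so the contraction meets $\Sigma$. It does so at a point where $g\notin S$, by the choice of $r$. Thus
$$B_r\subseteq\Sigma-\Pi(\operatorname{im}g\setminus S).$$
For $t\le1$, the $t$-neighbourhood of $\Sigma$ has volume at most $Ct^{k+1}$. Since $\Pi$ is 1-Lipschitz, any cover of $\operatorname{im}g\setminus S$ by sets of diameters $t_i\le1$ therefore has $\operatorname{vol}B_r\le C\sum_it_i^{k+1}$. ∎

*Proof of Theorem 2.2.* For $w,w'\in\mathbb R^n$ and $t\in[0,\pi/2]$, write
$$w_t=w\cos t+w'\sin t,\qquad\dot w_t=-w\sin t+w'\cos t.$$
If $w,w'\in K$, then $w_t\in\sqrt2K\subseteq\operatorname{int}(2K)$. Define
$$\Psi(w,v)=L_G^{-1}\,\|\mathrm DG(w)v\|\;\mathbb I[w\in\operatorname{int}(2K),\ G(w)\notin S],$$
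with $\Psi=0$ where $G$ is not differentiable.

Take $Y$ uniform on $B_r$, $W'\sim\gamma_n$ and $\xi$, all independent. With probability at least $1/4$, we have $W'\in K$ and $E_\xi$ satisfies the hypothesis. On this event,
$$g(\theta,t)=G\big(E_\xi(\sigma(\theta)+Y)\cos t+W'\sin t\big)$$
is a Lipschitz null-homotopy of $\sigma+Y$. It is $CL_GL_E$-Lipschitz in $\theta$. Lemma B.1 and the area formula give
$$c\le(CL_GL_E)^k\int_{\mathbb S^k}\int_0^{\pi/2}\mathbb I[g\notin S]\,\|\partial_tg\|\,\mathrm dt\,\mathrm d\theta .$$

For uniform $\theta$, the point $\sigma(\theta)+Y$ has a bounded density supported in a compact subset of $\operatorname{int}S$. Its law is therefore at most $CP^\star$, and the law of its encoding is at most $CQ$. For $t>0$ the argument of $G$ has a density, so by Rademacher's theorem the chain rule applies almost surely. Taking expectations yields
$$c\le L_G^{k+1}L_E^k\int_0^{\pi/2}\mathbb E_{(w,w')\sim Q\otimes\gamma_n}\Psi(w_t,\dot w_t)\,\mathrm dt.\tag{B.1}$$

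Under $\gamma_n\otimes\gamma_n$, the vectors $w_t$ and $\dot w_t$ are independent standard Gaussians. On $\operatorname{int}(2K)$, the matrix $\mathrm DG$ has rank at most $d$ and norm at most $L_G$. Hence
$$\mathbb E_{\gamma_n\otimes\gamma_n}e^{\Psi(w_t,\dot w_t)}\le1+P_X(S^c)\,\mathbb E_{N\sim\gamma_d}e^{\|N\|}.$$
By data processing and (1),
$$P_X(S^c)\le-\log P_X(S)\le D_{\rm KL}(P^\star\|P_X)\le\Delta.\tag{B.2}$$
The Donsker–Varadhan inequality now gives
$$\mathbb E_{Q\otimes\gamma_n}\Psi(w_t,\dot w_t)\le D_{\rm KL}(Q\|\gamma_n)+\log\mathbb E_{\gamma_n\otimes\gamma_n}e^{\Psi(w_t,\dot w_t)}\le C\Delta.$$
Substituting into (B.1) proves the bound. The last assertion is the case $K=\mathbb R^n$. ∎

### B.2 Flows Need a Simply Connected Boundary

*Proof of Proposition 3.1.* Let $S_-\subset S\subset S_+$ be the inner and outer parallel domains at a small fixed distance $\delta\le1$. Then $S_+$ is diffeomorphic to $S$, and $S_+\setminus S_-$ retracts onto $\partial S_+$. Put $M=\operatorname{BiLip}f$. Suppose the total variation distance between $P^\star$ and $f\#\gamma_d$ is less than $(2M)^{-C_0}$, where $C_0$ is a large fixed constant.

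For $x\in S_-$, the ball of radius $\delta/(2M)$ about $x$ has target mass at least $cM^{-d}$, and so model mass at least $cM^{-d}/2$. Its preimage lies within distance 1 of $f^{-1}(x)$. It follows that $\|f^{-1}(x)\|<R:=C\sqrt{\log 2M}$, with $C$ independent of $C_0$.

Suppose some $z\in B_R$ has $f(z)\notin\operatorname{int}S_+$. Then the ball of radius $\delta/(2M)$ about $z$ is mapped outside $S$. Its Gaussian mass is at least $cM^{-d}e^{-(R+1)^2/2}$, which is impossible for large $C_0$. Therefore
$$S_-\subset f(\operatorname{int}B_R),\qquad f(B_R)\subset\operatorname{int}S_+.$$

Any loop in $\partial S_+$ contracts in $S_+$. Since $d\ge3$, the contraction can be chosen to miss $f(0)$. Radial projection in the chart $f$ then pushes it out of $f(\operatorname{int}B_R)$, into $S_+\setminus S_-$. So the loop contracts in $\partial S_+$, contrary to the hypothesis. Pinsker's inequality completes the proof. ∎

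### B.3 Tame Transport

Our densities vary by factors as large as $e^\lambda$. The next lemmas show that monotonicity nevertheless makes the transport maps tame.

**Lemma B.2.** *Let $\rho(t,y)$ and $\rho'(t,y)$ be positive for $t\in[0,\ell]$, where $\ell\lesssim1$ and $y$ is a parameter. Suppose they have tame logarithms, are almost decreasing in $t$, have equal integrals in $t$, and satisfy $\rho(\ell,y)\approx\rho'(\ell,y)$. Then the increasing bijections $T(\cdot,y)$ pushing $\rho$ to $\rho'$ are tame.*

*Proof.* Let $I(t)=\int_t^\ell\rho$ and $I'(t)=\int_t^\ell\rho'$. We have
$$\rho(t)\approx I(t)+\rho(\ell).$$
The bound $\gtrsim$ holds because $\rho$ is almost decreasing. For the reverse, $\rho$ changes by at most a factor $e$ over some length $h\gtrsim1$, and either $t+h\le\ell$ or $\ell-t<h$. The same estimate holds for $\rho'$. Since $I'(T)=I(t)$, we get $\partial_tT=\rho(t)/\rho'(T)\approx1$.

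Both $\log I$ and $\log I'$ are tame in $y$, and $-\partial_t\log I'=\rho'/I'\gtrsim1$. So the equation $\log I'(T,y)=\log I(t,y)$ shows that $T$ is tame in $y$. The inverse is handled symmetrically. ∎

**Lemma B.3.** *Let $D_0$ be a fixed connected domain and $D=\{\operatorname{dist}(\cdot,D_0)\le\ell\}$. Assume either that $\ell$ is fixed and small, or that $D_0=B_{1/2}$ and $\ell\lesssim1$. Let $\rho_u,\rho'_u$ be positive functions on $D$ with equal integrals and with $\rho_u\approx\rho_u'$ on $\partial D$. Suppose each has a tame logarithm, is $\approx1$ on $D_0$, and is almost decreasing along the outward normals of $D_0$. Then there are tame bijections $T_u$ of $\mathbb R^d$, equal to the identity outside $D$, with $T_u\#\rho_u=\rho_u'$.*

*Proof.* We suppress $u$. The function $\omega=\frac12\min(\rho,\rho')$ also has a tame logarithm, is $\approx1$ on $D_0$, and is almost decreasing along normals. Write $\rho=\omega+v$. The excess $v$ is nonnegative, tame and $\lesssim1$. We transport $\rho$ to $\omega+(\int v)\varphi$ for a fixed probability density $\varphi$. The same procedure sends $\rho'$ to the same function, which proves the lemma.

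*Moving the excess into $D_0$.* Use normal coordinates $(y,t)\in\partial D_0\times[-3s,\ell]$, with $s$ small and fixed. These coordinates are tame, and their Jacobian is tame and $\approx1$, so we may work with densities relative to $\mathrm dy\,\mathrm dt$. Fix a smooth $\chi(t)\in[0,1]$ that vanishes for $t\le-2s$ and equals 1 for $t\ge-s$. Fix also a smooth probability density $\varphi_0$ supported in $(-3s,-2s)$. Replace $v$ by
$$(1-\chi)v+\varphi_0(t)\int\chi v\,\mathrm dt.$$
Integrals along normal lines are unchanged. The new total density is tame and $\approx1$ on $D_0$, and equals $\omega$ for $t\ge-s$. Since $\omega\approx\rho$ on $\partial D$, Lemma B.2 realises this change by tame bijections fixing both ends of each line. The excess is now supported in a fixed compact subset of $\operatorname{int}D_0$.

*Collecting the excess.* Cover this set by open coordinate cubes $O_1,\dots,O_N$ with closures in $\operatorname{int}D_0$. By connectedness, we can arrange that every cube but the last meets a later one.

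Suppose $v$ is supported in a fixed compact subset of $O_i\cup\dots\cup O_N$. Fix a smooth $\chi\in[0,1]$, compactly supported in $O_i$, that equals 1 near the part of this subset not covered by later cubes. Fix a smooth product probability density $\prod_j\varphi_j(x_j)$, compactly supported in $O_i$ and, if $i<N$, in a later cube. Put
$$v_0=\chi v,\qquad v_j=\varphi_j(x_j)\int v_{j-1}\,\mathrm dx_j\quad(1\le j\le d).$$
The densities $\omega+(1-\chi)v+v_j$ are tame and $\approx1$ on $O_i$, and they agree near $\partial O_i$. Those with indices $j-1$ and $j$ have equal integrals on lines in direction $j$. So Lemma B.2 links them by tame bijections fixing $\partial O_i$.

For $i<N$, the excess now lies in a fixed compact subset of the later cubes. For $i=N$, it is a multiple of a fixed density. Each map extends by the identity to $\mathbb R^d$. The number of maps is fixed, so their composition is tame. ∎

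**Corollary B.4.** *Let $\rho_u$ be probability densities supported in a fixed ball, with $\log(\rho_u+e^{-\lambda})$ tame. Let $\psi_u$ be tame bijections, equal to the identity outside a fixed ball, with $\log|\det\mathrm D\psi_u|$ tame. Suppose $(\rho_u+e^{-\lambda})\circ\psi_u$ is $\approx1$ on $B_{1/2}$ and almost decreasing along rays. Then there are tame bijections $f_u$ such that*
$$f_u\#\gamma_d\ge(1-m)\rho_u,\qquad m\lesssim e^{-\lambda}.$$
*In particular, $D_{\rm KL}(\rho_u\|f_u\#\gamma_d)\lesssim e^{-\lambda}$.*

*Proof.* Put $R=\sqrt{2\lambda}$, $\beta=\min(\gamma_d,(2\pi)^{-d/2}e^{-\lambda})$ and $m=\int\beta\lesssim e^{-\lambda}$. Let $\rho'_u$ be the pullback by $\psi_u$ of the probability density $\beta+(1-m)\rho_u$. It equals $\gamma_d$ outside $\operatorname{int}B_R$. On $B_R$, the function $\beta$ is constant and $|\det\mathrm D\psi_u|\approx1$. Lemma B.3 therefore applies to $\gamma_d$ and $\rho_u'$ on $B_R$. Take $f_u=\psi_u\circ T_u$. ∎

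**Lemma B.5.** *Let $A$ be a smooth ball with an outer collar, and let $0<r_1<r_2$. There is a compactly supported diffeomorphism $\phi$ with $\phi(B_{r_1})=A$ that maps each segment $[r_1,r_2]\theta$ onto a collar line. If $r_1>1$ and $B_1\subset\operatorname{int}A$, then $\phi$ can be chosen isotopic to the identity by a compactly supported smooth isotopy fixing $B_1$ pointwise.*

*Proof.* Uniqueness of collars gives an orientation-preserving embedding of $B_{r_2}$ with these mapping properties, and the disc theorem extends it to $\mathbb R^d$.

For the second claim, use the disc theorem in $\operatorname{int}A$ to make the embedding the identity on a neighbourhood of $B_1$. Shrink $B_{r_2}$ radially into this neighbourhood, keeping $B_1$ fixed. Precomposing with this shrinking shows that the embedding is isotopic to the inclusion relative to $B_1$. Now apply isotopy extension. ∎

Every bump density satisfies
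$$\|\nabla p\|\lesssim p+e^{-\lambda}.\tag{B.3}$$
Indeed, with $V=b^{-\alpha}$ we have $\|\nabla p\|\le C(1+V)^{1+1/\alpha}e^{-V}$. This is $\lesssim p$ for $V\le\lambda$ and $\lesssim e^{-\lambda}$ otherwise. Property (B.3) says that $\log(p+e^{-\lambda})$ is tame.

**Corollary B.6.** *Let $p$ be a fixed smooth probability density satisfying (B.3). Suppose $p$ is positive on a smooth ball, nonincreasing along an outer collar of that ball, and zero beyond the collar. Then $D_{\rm KL}(p\|f\#\gamma_d)\lesssim e^{-\lambda}$ for a tame bijection $f$. This applies to every bump density supported on a smooth ball.*

*Proof.* Use Lemma B.5 with $r_1=1/2$, and then Corollary B.4. For a bump density, take the ball $\{b\ge c\}$ with $c$ small, and the collar given by the flow of $-\nabla b$. ∎

### B.4 An Index Drawn from a Flow

*Proof of Proposition 3.3.* Modify $b$ outside $S$ and choose $c>0$ so that $\{b\ge-c\}$ is compact and $\nabla b\ne0$ where $|b|\le c$. Take a smooth $\chi$ that vanishes on $[c,\infty)$ and has negative derivative on $(-\infty,c)$, with $\chi(0)=1$ and $\chi(-c)=3$. On $\mathbb R^d\times\mathbb R^2$ define
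$$\hat b(x,y)=\chi(b(x))+\|y\|^2,\qquad\hat p(x,y)=p^\star(x)\,p_0(y),$$
where $p_0\propto\exp(-1/(1-\|y\|^2))$ on the unit disc.

The density $\hat p$ satisfies (B.3), is positive on $A=\{\hat b\le1/2\}$, and vanishes on $\{\hat b\ge2\}$. The gradient flow of $\hat b$ gives a collar between these levels. Along it $b$ is nonincreasing and $\|y\|$ is nondecreasing, so $\hat p$ is nonincreasing.

The domain $A$ is homeomorphic to the product of $S$ and a 2-disc $\mathbb D$, so it is contractible. Its boundary $(S\times\mathbb S^1)\cup(\partial S\times\mathbb D)$ is simply connected by van Kampen's theorem. Since $d+2\ge6$, (H1) shows that $A$ is a smooth ball. Corollary B.6 gives a tame $\hat f$ with $D_{\rm KL}(\hat p\|\hat f\#\gamma_{d+2})\lesssim e^{-\lambda}$.

Define a CIF by
$$U=(U',U'')=\hat f(\eta)-(Z,0),\qquad F(z;u)=z+u',\qquad H(\xi,x)=(x-\xi',\xi''),$$
where $\xi\sim\gamma_d\otimes p_0$. Under both joint laws, $X-U'$ is standard Gaussian and independent of $(X,U'')$. Hence $\Delta=D_{\rm KL}(\hat p\|\hat f\#\gamma_{d+2})$. The sampler returns the first $d$ coordinates of $\hat f(\eta)$, and $E_\xi(x)=(\xi',\hat f^{-1}(x,\xi''))$. Both are tame. ∎

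### B.5 Exact Likelihood on Connected Supports

We first put the target in a normal form. Applying a fixed compactly supported diffeomorphism to the data space preserves the KL error, the deficit, the form of the conditionals and (B.3). It changes Lipschitz constants by a fixed factor.

Let $S_0$ be the image of $S$ under any such diffeomorphism. By uniqueness of collars, a further one makes $b$ equal to minus the signed distance to $S_0$ near $\partial S_0$. Then push outward along the normals by a small fixed $\delta$. We may thus assume
$$S=\{\operatorname{dist}(\cdot,S_0)\le\delta\},\qquad p^\star\approx e^{-\Lambda(\operatorname{dist}(\cdot,S_0))},\tag{B.4}$$
where $\Lambda(t)=(\delta-t)^{-\alpha}-\delta^{-\alpha}$ for $0\le t<\delta$, and $\Lambda(t)=\infty$ for $t\ge\delta$. Note that $\min(\Lambda,\lambda)$ is tame.

*Proof of Proposition 3.4.* A $1/\lambda$-net of $S_0$ needs $\lesssim1$ points, and any two points of $S_0$ are joined in $S_0$ by a path of bounded length. So there is a tame curve $\Gamma:[0,1]\to S_0$ passing within $1/\lambda$ of every point of $S_0$. Put $\sigma^2=\delta^2/(2\lambda)$ and $t=\Gamma\circ\Phi$. Then $Y=\sigma Z+t(U)$ has density
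$$\rho(x)=(2\pi\sigma^2)^{-d/2}\int_0^1e^{-\lambda\|x-\Gamma(s)\|^2/\delta^2}\,\mathrm ds.$$
On $S$, the logarithm of $\rho$ is tame and
$$\rho\approx e^{-\lambda\operatorname{dist}(\cdot,S_0)^2/\delta^2}.$$
The upper bound is immediate. For the lower bound, integrate over an interval of length $\gtrsim1$ on which $\|x-\Gamma(s)\|\le\operatorname{dist}(x,S_0)+2/\lambda$.

We also have $\mathbb P(Y\notin S)\le\mathbb P(\|Z\|^2>2\lambda)\lesssim e^{-\lambda}$. So $\rho'=e^{-\lambda}+(1-m)p^\star$ has the same integral over $S$ as $\rho$ for some $0\le m\lesssim e^{-\lambda}$. Both functions are $\approx e^{-\lambda}$ on $\partial S$. Lemma B.3 with $D_0=S_0$ gives a tame $f$ such that $f(Y)$ has density at least $(1-m)p^\star$. The KL error is then $\lesssim e^{-\lambda}$. Taking $q(\cdot\mid x)=\gamma_1$ makes both the sampler and the encoder tame. ∎

### B.6 Splitting a Contractible Support

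**Lemma B.7.** *Let $S\subset\mathbb R^d$ be a contractible domain with $d\ge6$. Then $S=A_-\cup A_+$, where $A_-$, $A_+$ and $A_0=A_-\cap A_+$ are smooth balls, and the sets $\Omega_\pm=\overline{A_\pm\setminus A_0}$ are disjoint.*

*Proof.* By Lefschetz duality, $\Sigma=\partial S$ is a homology sphere of dimension $n=d-1\ge5$. Its fundamental group is perfect. Choose generators $g_1,\dots,g_j$, and write each $g_i$ as a word $c_i$ in these generators that is a product of commutators.

*An acyclic part of the boundary.* Embed in $\Sigma$ a 0-handle with 1-handles representing the $g_i$, and call the result $N_1$. Represent the words $g_i^{-1}c_i$ by disjoint circles in $\partial N_1$. They are null-homotopic in $\Sigma$, so by general position they bound disjoint embedded discs outside $N_1$. Attach these discs as 2-handles to obtain $N\subset\Sigma$. The cellular boundary matrix is minus the identity, so $N$ is acyclic. Also $\pi_1N\to\pi_1\Sigma$ is onto.

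The manifold $N$ embeds in $\mathbb S^n$. Indeed, it is spin because it is acyclic. Embed $N_1$ in $\mathbb S^n$, twisting the 1-handles so that it inherits the same spin structure. The attaching circles again bound disjoint discs in the complement. The framing induced by such a disc is determined by the spin structure, so the embedding extends over the 2-handles.

Put $Y=\mathbb S^n\setminus\operatorname{int}N$ and $N'=\Sigma\setminus\operatorname{int}N$. Since $N$ has a spine of codimension at least 3, general position gives
$$\pi_1Y=1,\qquad\pi_1N'\cong\pi_1\Sigma,\qquad\pi_1\partial N\cong\pi_1N.$$
By Alexander duality $Y$ is acyclic, and hence contractible. The map $\pi_1\partial N\to\pi_1N'$ is onto, so $N'\cup_{\partial N}Y$ is simply connected.

*A model for $S$.* Glue a $d$-ball to $S$ along $N$. By van Kampen and Mayer–Vietoris, the result is contractible. Its boundary is the simply connected manifold $N'\cup Y$. Glue on a second $d$-ball along $Y$, and call the result $S'$. Then $S'$ is contractible, with boundary $N'\cup N=\Sigma$. The hypersurface $Y$ cuts it into two contractible pieces with simply connected boundaries.

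The union $\Theta=S\cup_\Sigma(-S')$ is a homotopy sphere. Replace $S'$ by the connected sum $S'\#\Theta$, formed inside the second ball. This preserves all the properties just listed. Now $S\cup_\Sigma(-S')=\Theta\#(-\Theta)$ bounds a contractible manifold, namely the product of an interval with $\Theta$ minus an open ball. That manifold is an h-cobordism from $S$ to $S'$ relative to $\Sigma$. By (H2), $S$ and $S'$ are diffeomorphic, so $S$ contains such a hypersurface $Y$.

*The three balls.* Take a product neighbourhood $Y\times[-2,2]$ in $S$. Let $A_-$ be the part of $S$ on the negative side of $Y\times\{1\}$, and let $A_+$ be the part on the positive side of $Y\times\{-1\}$. Round the corner of each from the inside, within $1/2$ of its cut in the product coordinate.

Both are smooth balls by (H1). Their intersection is $Y\times[-1,1]$ with rounded corners. It is contractible, and its boundary is the double of $Y$, which is simply connected. So it is also a smooth ball. Finally, $\Omega_-$ and $\Omega_+$ lie on opposite sides of $Y\times(-1/2,1/2)$. ∎

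### B.7 A Scalar Gaussian Index Suffices

*Proof of Theorem 3.2.* If $S$ is a smooth ball, use Corollary B.6 with an independent Gaussian index that is ignored. This covers $d\le3$, by the classification of surfaces and Alexander's theorem on smooth spheres in $\mathbb R^3$.

Otherwise $d\ge6$ and we apply Lemma B.7. Both $\Omega_\pm$ are nonempty, and they meet $\partial A_0$ because $A_\pm$ are connected. By the disc theorem we may assume $A_0=B_2$. Put the target in the form (B.4) with $S_0=A_-\cup A_+$. Take $\delta<1/10$ small enough that the closed $10\delta$-neighbourhoods of $\Omega_\pm$ are disjoint, and that the outward normal segments of length $2\delta$ form a collar of each $A_\pm$.

**Step 1: the inference network.** Fix a Lipschitz $\chi:\mathbb R^d\to[-1,1]$ equal to $\pm1$ within distance $10\delta$ of $\Omega_\pm$. Define the fixed Lipschitz function
$$\tau(r\theta)=\min\{(r-1)^+,1\}\;\chi\big(\max\{2,r-2\delta\}\,\theta\big).$$
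It has the following properties.

- It vanishes on $B_1$.
- On each segment $[0,2+2\delta]\theta$, it does not change sign and $|\tau|$ is nondecreasing.
- On $[2,2+2\delta]\theta$, it equals $\chi(2\theta)$.
- It equals $\pm1$ at points with $r\ge2$ that lie within $8\delta$ of $\Omega_\pm$.

For $t\in[-1,1]$ and $u\in\mathbb R$, set
$$a_\pm(u)=4\lambda(u\mp1)^2,\qquad V_u(t)=a_+(u)\,t^++a_-(u)\,t^-,\qquad\kappa(u\mid t)=\frac{e^{-u^2/2-V_u(t)}}{\zeta(t)}.$$
Completing the square shows that $\kappa(\cdot\mid t)$ is a Gaussian density, with variance, mean and normaliser
$$s(t)^2=\frac1{1+8\lambda|t|},\qquad\mu(t)=8\lambda t\,s(t)^2,\qquad\zeta(t)=\sqrt{2\pi}\,s(t)\,e^{-|\mu(t)|/2}\approx1.$$
Both $\mu$ and $\log s$ are tame, and $|\mu|,s\le1$. We take $q(u\mid x)=\kappa(u\mid\tau(x))$.

Let $\nu=\tau\#P^\star$, $\pi(u)=\int\kappa(u\mid t)\,\nu(\mathrm dt)$ and $w_u(t)=\kappa(u\mid t)/\pi(u)$. Since $\nu$ has an atom at 0, for all real $u$ we have
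$$\pi(u)\approx e^{-u^2/2},\qquad w_u\approx e^{-V_u}.\tag{B.5}$$
Under the target and inference network, $U$ has density $\pi$, and $X$ given $U=u$ has density $\rho_u=p^\star\,w_u(\tau)$.

Until Step 5 we restrict to $|u|\le\lambda$. There $\log\kappa$ is tame, and so is $\log w_u$. Since $w_u\lesssim1$, (B.3) shows that $\log(\rho_u+e^{-\lambda})$ is tame.

**Step 2: the index prior.** On each of two open sets of directions, $\tau(r\theta)=\pm(r-1)$ for $1\le r\le2$. So $\nu$ dominates a positive multiple of Lebesgue measure on $[-1,1]$, and its quantile function is Lipschitz. Composing that function with $\Phi$ gives a fixed nondecreasing Lipschitz $\tilde\tau$ with $\tilde\tau\#\gamma_1=\nu$.

We take $p(u\mid z)=\kappa(u\mid\tilde\tau(z_1))$. Under the model, $U$ then also has density $\pi$. Given $U=u$, the first coordinate of $Z$ has density $g_u=\gamma_1\,w_u(\tilde\tau)$, and the others are independent standard Gaussians.

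Let $I_u$ be the distribution function of $g_u$. We claim that the bijections $J_u=\Phi^{-1}\circ I_u$ are tame. Fix $t_0$ with $\tilde\tau(t_0)=0$. The function $w_u(\tilde\tau)$ is $\approx1$ at $t_0$ and almost decreasing in both directions away from $t_0$. For $t\ge t_0$ it follows that
$$1-I_u(t)\approx g_u(t)/(1+|t|).$$
Here the upper bound is the Gaussian tail estimate. For the lower bound, integrate over an interval of length $\approx1/(1+|t|)$ on which $\log g_u$ changes by at most 1. The same estimate holds for $I_u(t)$ when $t\le t_0$. In particular both tails at $t_0$ are $\approx1$, so for all $t$,
$$\frac{g_u(t)}{1+|t|}\approx I_u(t)\big(1-I_u(t)\big)\approx\frac{\gamma_1(J_u(t))}{1+|J_u(t)|}.$$
Take logarithms. Since $|\log w_u|\lesssim1$ and $r\mapsto r^2/2+\log(1+r)$ has slope at least 1, we get $\big||J_u(t)|-|t|\big|\lesssim1$. Hence $\partial_tJ_u=g_u/\gamma_1(J_u)\approx1$. Also $|\partial_uI_u|\lesssim\min(I_u,1-I_u)$, which gives $|\partial_uJ_u|\lesssim1$. This proves the claim.

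**Step 3: straightening one level set.** For a compact set $A$, define
$$W_u^A=\min\big\{\Lambda(\operatorname{dist}(\cdot,A))+V_u(\tau),\ \lambda\big\}.$$
These functions are tame. Write $W_u=W_u^{S_0}$. By (B.4) and (B.5), $\rho_u+e^{-\lambda}\approx e^{-W_u}$.

If $u\le1/2$, then $W_u=W_u^{A_-}$. Indeed, the two can differ only where $\operatorname{dist}(x,S_0)<\min(\delta,\operatorname{dist}(x,A_-))$. Such a point is outside $B_2$ and within $\delta$ of $\Omega_+$. There $V_u(\tau)=a_+(u)\ge\lambda$, so both functions equal $\lambda$. In the same way,
$$W_u=W_u^{A_+}\ \text{ for }u\ge-\tfrac12,\qquad W_u=W_u^{A_0}\ \text{ for }|u|\le\tfrac12.$$

The function $W_u^{A_0}$ is nondecreasing along rays. It vanishes on $B_1$ and equals $\lambda$ for $r\ge2+\delta$. Put $a=\min\{a_-(u),a_+(u),\lambda\}$, and let $r_u(\theta)\in(1,2+\delta)$ be the unique solution of
$$W_u^{A_0}(r\theta)+r=a+2.$$
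The left side has slope at least 1 in $r$, so $r_u(\theta)$ is tame. Choose $h\le\delta$ with $h\gtrsim1$, independent of $u$, such that $W_u^{A_0}$ changes by at most 1 over distance $h$.

We define a bijection $R_u$ that preserves each ray. It is the identity for $r\le1/2$ and for $r\ge2+2\delta$, and it sends radii 1 and 2 to $r_u(\theta)-h$ and $r_u(\theta)$. On each of the three intervening intervals $\mathcal I$, of length $\ell$ and prescribed image length $\ell'$, we take its radial derivative to be
$$1+\frac{\ell'-\ell}{\ell-h/2}\,\min\Big\{1,\frac{2\operatorname{dist}(r,\partial\mathcal I)}h\Big\}.$$
This integrates to $\ell'$. Since $h\le\ell\le1$ and $\ell'\ge h$, it is at least $h/2$. It is also bounded, continuous and tame. So $R_u$ is a tame family of bijections with tame log-Jacobian. By construction,
$$a-2\le W_u^{A_0}\circ R_u\le a+1\qquad\text{for }1\le r\le2.\tag{B.6}$$
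Moreover, if $r_u(\theta)=2$, then $R_u$ is the identity on $[2,\infty)\theta$.

**Step 4: absorbing the visible part.** Apply Lemma B.5 to $A_\pm$ and their normal collars, with radii $2$ and $2+2\delta$, to obtain $\phi_\pm$. Use the two isotopies to form a fixed smooth path $\phi_u$ of diffeomorphisms fixing $B_1$, with $\phi_u=\phi_-$ for $u\le-1/2$ and $\phi_u=\phi_+$ for $u\ge1/2$. Set $\psi_u=R_u\circ\phi_u$.

We claim that along every ray, $W_u\circ\psi_u$ is

1. nondecreasing on $[0,1]$;
2. between $a-2$ and $a+1$ on $[1,2]$;
3. on $[2,\infty)$, either nondecreasing or between $a-2$ and $a+1$.

Suppose first that $|u|\le1/2$. Then $a=\lambda$ and $W_u=W_u^{A_0}$. So $W_u\circ R_u$ is radially nondecreasing, and by (B.6) it lies in $[\lambda-2,\lambda]$ for $r\ge1$. The claim follows because $\phi_u$ fixes $B_1$.

Suppose now that $u\le-1/2$, the remaining case being symmetric. Then $a=\min(a_-(u),\lambda)$ and $W_u=W_u^{A_-}$. Let $\Gamma$ be the union of the segments $[2,2+2\delta]\theta$ for which $\chi(2\theta)\ne-1$.

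For such $\theta$, the sets $A_-$ and $B_2$ agree within distance $10\delta$ of $2\theta$. So these segments are normal segments of $A_-$, and $W_u=W_u^{A_0}$ on $B_2\cup\Gamma$. For every other $\theta$ we have $W_u^{A_0}(2\theta)=a$, and so $r_u(\theta)=2$. Thus $R_u$ preserves $B_2\cup\Gamma$ and is the identity on $\{r\ge2\}\setminus\Gamma$. We can now evaluate $W_u\circ R_u$ everywhere.

- On $B_2\cup\Gamma$ it equals $W_u^{A_0}\circ R_u$, which is radially nondecreasing and satisfies (B.6).
- On $\Omega_-$, we have $\tau=-1$ and $R_u$ is the identity. So it equals $a$.
- A normal segment of $A_-$ not contained in $\Gamma$ is disjoint from $\Gamma$, so $R_u$ is the identity on it. It either starts in $\Omega_-$, or is radial with $\chi(2\theta)=-1$. In both cases $\tau=-1$ along it. At distance $t$ the value is $\min\{\Lambda(t)+a_-(u),\lambda\}$, which is nondecreasing.
- At distance at least $2\delta$ from $A_-$, it equals $\lambda$.

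The map $\phi_-$ fixes $[0,1]\theta$, sends $[1,2]\theta$ into $A_-\setminus\operatorname{int}B_1$, and sends $[2,2+2\delta]\theta$ onto a normal segment. It sends the rest of the ray beyond the collar. This proves the claim.

By the claim, $W_u\circ\psi_u$ never falls by more than 3 along a ray. It also vanishes on $B_{1/2}$. Corollary B.4 therefore gives tame bijections $f_u$ with $f_u\#\gamma_d\ge(1-m)\rho_u$, where $m\lesssim e^{-\lambda}$.

**Step 5: the deficit and conditioning.** For $u\in\mathbb R$, let $\bar u$ be the nearest point of $[-\lambda,\lambda]$, and define
$$F(z;u)=f_{\bar u}\big(J_{\bar u}(z_1),z_2,\dots,z_d\big).$$
Both $F$ and $F^{-1}$ have joint Lipschitz constants $\lesssim1$. The two joint laws of $(X,U)$ share the marginal $\pi$, so
$$\Delta=\int\pi(u)\,D_{\rm KL}\big(\rho_u\,\|\,p_{X|U}(\cdot\mid u)\big)\,\mathrm du.$$

For $|u|\le\lambda$, Step 2 gives $p_{X|U}(\cdot\mid u)=f_u\#\gamma_d$. The divergence is then at most $-\log(1-m)$. For $|u|>\lambda$, (B.5) shows that both conditional densities are within a factor $e^{C\lambda u^2}$ of their values at $\bar u$. The divergence is then at most $C\lambda u^2$. Since $\pi(u)\lesssim e^{-u^2/2}$, we conclude that $\Delta\lesssim e^{-\lambda}$.

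The sampler uses $u=\mu(\tilde\tau(z_1))+s(\tilde\tau(z_1))\,\eta$ only through $\bar u$. Wherever $|u|\le\lambda$ we have $|\eta|\lesssim1$. So $\bar u$ is a tame function of $(z,\eta)$ on the whole space, and $G$ is tame.

For the encoder, $\xi\sim\gamma_1$ satisfies $|\xi|\le1$ with probability greater than $1/2$. For such $\xi$, the index $u=\mu(\tau(x))+s(\tau(x))\,\xi$ is tame in $x$ and bounded by 2. Hence
$$z=F^{-1}(x;u)\qquad\text{and}\qquad\eta=\frac{u-\mu(\tilde\tau(z_1))}{s(\tilde\tau(z_1))}$$
are tame in $x$. Thus $\operatorname{Cond}\lesssim1$. ∎

### B.8 The Classification

*Proof of Theorem 2.1.* For (a), sufficiency is Corollary B.6. If $S$ is not contractible, apply Theorem 2.2 to flows. If $S$ is contractible but not a smooth ball, then $d\ge6$. By (H1), $\partial S$ is not simply connected, and Proposition 3.1 applies.

For (b), sufficiency follows from Corollary B.6 when $d\le3$ and from Proposition 3.3 when $d\ge4$. Necessity, with $M_{\rm ELBO}(\epsilon)\ge c\,\epsilon^{-1/(2k+1)}$, is Theorem 2.2.

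For (c), sufficiency is Proposition 3.4. For necessity we recall the isoperimetric argument of Tanielian et al. (2020) and Salmona et al. (2022). Write $S=S_1\cup S_2$ with $S_1,S_2$ disjoint domains. If the KL error $\epsilon$ is small, Pinsker's inequality shows that both $G^{-1}(S_i)$ have Gaussian measure at least $c$. These two sets are at distance at least $c/\operatorname{Cond}$. The Gaussian isoperimetric inequality gives $P_X(S^c)\ge c/\operatorname{Cond}$, and (B.2) gives $\operatorname{Cond}\ge c/\epsilon$. ∎
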